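# Testing a Reversible Markov Chain is Counting Backtracks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identity testing asks whether one observed trajectory comes from a given Markov chain. Published testers for general chains need at least as many steps as there are states, which excludes card shuffles and spin systems. We prove that a reversible chain can be tested without exploring its state space. If the reference chain has at most $\Delta$ moves per state, then $O(\Delta/\varepsilon^2+\log(1/\pi(x_0))/\varepsilon)$ steps from the starting state $x_0$ suffice, where $\pi$ is the unknown stationary distribution. No mixing assumption is needed. For symmetric chains on $n$ states we determine the optimal length up to absolute constants:
$$\Theta\Big(\min\Big\{\frac{\Delta}{\varepsilon^2},\frac{\sqrt{n\Delta}}{\varepsilon}\Big\}+\frac{\log n}{\varepsilon}\Big).$$
We also show that allowing irreversible alternatives can raise the length from $O(\log n)$ to $n^{\Omega(1)}$.

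## 1 Introduction

Markov chains are the standard model for shuffling, sampling and physical dynamics. To validate such a model, one usually has a single trajectory whose starting point cannot be chosen. Daskalakis et al. (2018) formalized this task: given a reference chain $P$ and one trajectory of an unknown chain $Q$, decide whether $Q=P$ or the two are $\varepsilon$-far apart.

For symmetric chains on $n$ states, they gave a tester of length $\tilde O(n/\varepsilon+\text{hitting time})$ and a lower bound $\Omega(n/\varepsilon)$. Cherapanamjeri and Bartlett (2019) removed the hitting time, with length $\tilde O(n/\varepsilon^4)$. Fried and Wolfer (2022) treated reversible chains with nearly equal stationary distributions, with length $\tilde O(1/(\pi_{\min}\varepsilon^4))$. Each of these bounds is at least $n$. Yet a motivating example of Daskalakis et al. is a deck of cards, where $n=52!$. Many chains of this size have only a few moves at each state. As far as we know, it was open whether they can be tested in polynomially many steps against alternatives that may behave differently at every state.

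We answer this question for reversible chains. Our simplest test counts the times at which the walk undoes its last move, weights each by the inverse of its probability under $P$, and compares the total with the number of steps. For a shuffle of $N$ cards by transpositions, it needs $O(N^2/\varepsilon^2)$ steps, and we prove a matching lower bound.

A collision test for the row $Q(x,\cdot)$ needs two independent samples from that row. Two exits from $x$ do not serve, because the first exit influences whether the walk ever returns. We instead compare the state *before* one visit with the state *after* the same visit or a later one. In a stationary reversible chain, conditionally on the path between them, these are independent samples from $Q(x,\cdot)$. An entropy argument shows that a worst-case start costs only an additive logarithmic term.

The more often the walk returns, the more such pairs it supplies. This leads to a bound in terms of the Green function. The bound is minimax optimal for symmetric chains, and it gives the rate for individual graphs such as cycles, tori and hypercubes.

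Could a different test work without reversibility? We show that it could not. There are sparse symmetric reference chains that need $O(\log n)$ steps against symmetric alternatives and $\Omega(n^{1/8})$ steps against arbitrary ones.

Our contributions are the following.

- We give a tester for reversible chains whose length depends on the state space only through $\log(1/\pi(x_0))$.
- We find the optimal length for symmetric chains as a function of $n$, $\Delta$ and $\varepsilon$. For walks on transitive graphs of bounded degree, we find it up to an additive $O(\log n/\varepsilon)$.
- We prove an exponential separation between symmetric and arbitrary alternatives.

## 2 Background

Chains live on a set of $n\ge2$ states. The trajectory $X_0=x_0,X_1,\dots$ has transition matrix $Q$. The letters $c,C$ denote positive absolute constants.

### 2.1 Identity testing

**Definition 2.1** (Daskalakis et al., 2018). Let $A(x,y)=\sqrt{P(x,y)Q(x,y)}$, and let $\rho$ denote the spectral radius. Then $\mathrm{Dist}(P,Q)=1-\rho(A)$.

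This distance governs the rate at which the two trajectory laws separate from the least favorable start (Kazakos, 1978). We use the Collatz–Wielandt formula for a nonnegative matrix:
$$\rho(A)=\inf\{\lambda: Az\le\lambda z\text{ for some positive vector }z\}.\tag{1}$$
The squared Hellinger distance between the two rows at $x$ is
$$h(x)=\tfrac12\sum_y\big(\sqrt{P(x,y)}-\sqrt{Q(x,y)}\big)^2=1-\sum_yA(x,y).$$
By (1), $\mathrm{Dist}(P,Q)\ge\min_xh(x)$.

A *tester of length $m$* knows $P$ and $\varepsilon$ and sees $X_0,\dots,X_m$. With probability at least $2/3$, it must accept if $Q=P$ and reject if $\mathrm{Dist}(P,Q)\ge\varepsilon$. This must hold for every $Q$ and $x_0$ satisfying the stated promise.

We call $P$ *$\Delta$-sparse* if each row has at most $\Delta$ nonzero entries. We never assume that $Q$ is sparse. A transition $x\to y$ is *forbidden* if $P(x,y)=0$.

### 2.2 Time reversal

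The chain $Q$ is *reversible* with respect to a positive distribution $\pi$ if $\pi(x)Q(x,y)=\pi(y)Q(y,x)$. Symmetric chains are the case of uniform $\pi$. When started from $\pi$, a reversible chain has the same law forward and backward. The next lemma bounds the total departure from this under a fixed start.

**Lemma 2.2.** Let $Q$ be reversible with respect to $\pi$, and let $\tilde Q_s(x,\cdot)$ be the law of $X_{s-1}$ given $X_s=x$. Then
$$\sum_{s\ge1}\mathbb E\,\mathrm{KL}\big(\tilde Q_s(X_s,\cdot)\,\|\,Q(X_s,\cdot)\big)\le\log\frac1{\pi(x_0)}.$$

### 2.3 Green function

**Definition 2.3.** The Green function at horizon $m$ is $G_m^Q(x)=\sum_{t\ge0}(1-1/m)^tQ^t(x,x)$.

**Lemma 2.4.** Let $m$ be even. Started at $x$, any chain $Q$ makes fewer than $k-1$ returns to $x$ in $m/2$ steps with probability at most $3(k-1)/G_m^Q(x)$. If $Q$ is reversible with respect to $\pi$, then $G_m^Q(x)\ge\max\{1,m\pi(x)\}$ for every $m\ge1$.

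Both lemmas are standard, and Appendix A includes their proofs.

### 2.4 A martingale inequality

**Lemma 2.5** (Dubins and Savage, 1965). Let $M_t$ be a square-integrable martingale with $M_0=0$. Let $V_t$ be the sum of the conditional variances of its first $t$ increments. For all $\alpha,\beta>0$,
$$\Pr(\exists t:\ M_t\ge\alpha+\beta V_t)\le\frac1{1+\alpha\beta}.$$

## 3 Reversible Chains: The Backtracking Test

Fix an even $m$ and an integer $k\ge1$, and observe $X_0,\dots,X_{m+1}$. For $1\le s\le t\le m$, put
$$w_{st}=\frac1k\,\mathbf 1\{X_s=X_t,\text{ and this state occurs at most }k\text{ times among }X_s,\dots,X_t\}.$$
The *backtracking test* rejects if it sees a forbidden transition. Otherwise it computes
$$T=\sum_{1\le s\le t\le m}w_{st}\left(\frac{\mathbf 1\{X_{s-1}=X_{t+1}\}}{P(X_t,X_{t+1})}-1\right)$$
and rejects if $T\ge\varepsilon m/400$. When $k=1$, only the terms with $s=t$ remain.

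### 3.1 Main Theorem

**Theorem 3.1.** Let $P$ be $\Delta$-sparse, let $\varepsilon\in(0,1]$ and $\Lambda,g\ge1$, and let $m$ be even with
$$m\ge\frac{C\Lambda}{\varepsilon},\qquad mg\ge\frac{C\Delta}{\varepsilon^2}.$$
Suppose that $Q$ is reversible with respect to some $\pi$ with $\pi(x_0)\ge e^{-\Lambda}$. Run the backtracking test with $k=\lceil g/600\rceil$.

1. If $Q=P$, the test accepts with probability at least $0.9$.
2. Suppose that $\mathrm{Dist}(P,Q)\ge\varepsilon$. Suppose also that some transition matrix $Q^\circ$ satisfies $Q^\circ\ge Q$ on the support of $P$ and $\min_xG_m^{Q^\circ}(x)\ge g$. Then the test rejects with probability at least $0.9$.

*Proof.* See Appendix A. ∎

**Corollary 3.2.** Let $P$ be $\Delta$-sparse, and let $Q$ be promised to be reversible.

(a) Under the promise $\pi(x_0)\ge e^{-\Lambda}$, there is a tester of length $O(\Delta/\varepsilon^2+\Lambda/\varepsilon)$.

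(b) Under the promise $\min_x\pi(x)\ge\pi_*$, there is a tester of length
$$O\Big(\min\Big\{\frac\Delta{\varepsilon^2},\frac{\sqrt{\Delta/\pi_*}}{\varepsilon}\Big\}+\frac{\log(1/\pi_*)}\varepsilon\Big).$$

*Proof.* Take $Q^\circ=Q$. By Lemma 2.4 we may use $g=1$ in (a) and $g=\max\{1,m\pi_*\}$ in (b). ∎

**Discussions.** The test evaluates $P$ only on observed transitions. Storing the last $k$ predecessors of each visited state, together with their counts, lets it run in $O(m)$ dictionary operations.

The two stationary distributions need not be close, and either chain may be reducible. For example, let $P$ be the Glauber dynamics of a distribution on $\{0,1\}^N$. Against all reversible alternatives with $\pi(x_0)\ge e^{-O(N)}$, the length is $O(N/\varepsilon^2)$, however slowly the dynamics mix.

Part (b) also improves the bound of Fried and Wolfer when $P$ is dense, because $\Delta\le n\le1/\pi_*$.

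## 4 Symmetric Chains: The Optimal Length

For symmetric $P$, let $m^*(P,\varepsilon)$ be the least length of a tester when $Q$ is promised to be symmetric and $x_0$ is arbitrary.

**Theorem 4.1.** Let $n\ge12$, $4\le\Delta\le n$ and $0<\varepsilon\le1/100$. The maximum of $m^*(P,\varepsilon)$ over $\Delta$-sparse symmetric chains on $n$ states is
$$\Theta\Big(\min\Big\{\frac{\Delta}{\varepsilon^2},\frac{\sqrt{n\Delta}}{\varepsilon}\Big\}+\frac{\log n}{\varepsilon}\Big).$$

*Proof.* See Appendix A. ∎

**Discussions.** The term $\Delta/\varepsilon^2$ applies when the trajectory is too short to cover the state space, and immediate backtracks suffice. The term $\sqrt{n\Delta}/\varepsilon$ applies when states are visited many times. The term $\log n/\varepsilon$ is the time needed to leave a region on which the two chains agree. At the dense extreme $\Delta=n$, the formula reduces to $n/\varepsilon$, the rate conjectured by Daskalakis et al.

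### 4.1 Applying to walks on graphs

The *lazy walk* on a simple $d$-regular graph holds with probability $1/2$ and otherwise moves to a uniform neighbor. For these walks the Green function also gives a lower bound.

**Theorem 4.2.** Let $P$ be the lazy walk on a $d$-regular graph with $n$ vertices, and let $0<\varepsilon\le1/100$.

(a) Every tester of length $m$ against symmetric alternatives satisfies $m\max_xG^P_m(x)\ge cd/\varepsilon^2$.

(b) Suppose the graph is vertex-transitive, so that $G_m=G^P_m(x)$ does not depend on $x$. Let $m_\varepsilon=\min\{m:mG_m\ge d/\varepsilon^2\}$. Then
$$c\,m_\varepsilon\le m^*(P,\varepsilon)\le C\Big(d\,m_\varepsilon+\frac{\log n}\varepsilon\Big).$$

(c) Suppose in addition that $P$ has spectral gap at least $1/d$. Then the factor $d$ in the upper bound can be removed, and $m_\varepsilon=\Theta(\min\{d/\varepsilon^2,\sqrt{nd}/\varepsilon\})$.

*Proof.* See Appendix A. ∎

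The first three rows below combine part (b) with the standard return probabilities of tori with equal sides. They give $m^*$ up to constants and an additive $O(\log n/\varepsilon)$.

The last two rows use part (c). The spectral gaps are $1/N$ for the hypercube and $1/(N-1)$ for transpositions (Diaconis and Shahshahani, 1981). In these rows the additive term is absorbed, so the rates are exact up to absolute constants.

| Graph | Order of $G_m$ | Length |
|---|---|---|
| Cycle | $\sqrt m+m/n$ | $\min\{\varepsilon^{-4/3},\sqrt n/\varepsilon\}$ |
| Torus of dimension 2 | $\log(2m)+m/n$ | $\min\{\varepsilon^{-2}/\log(1/\varepsilon),\sqrt n/\varepsilon\}$ |
| Torus of fixed dimension $\ge3$ | $1+m/n$ | $\min\{\varepsilon^{-2},\sqrt n/\varepsilon\}$ |
| Hypercube $\{0,1\}^N$ | $1+m/2^N$ | $\min\{N/\varepsilon^2,\sqrt{N2^N}/\varepsilon\}$ |
| Transpositions of $N$ cards | $1+m/N!$ | $\min\{N^2/\varepsilon^2,N\sqrt{N!}/\varepsilon\}$ |

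## 5 Dropping Reversibility

An irreversible chain can follow a hidden direction for a long time. If that direction is random, the trajectory is nearly indistinguishable from simple random walk, even though every row is far from uniform.

**Theorem 5.1.** Let $P$ be simple random walk on a 3-regular graph of girth $\ell$. Every tester against arbitrary alternatives with $\varepsilon=1/20$ has length at least $c\,2^{\ell/8}$.

*Proof.* See Appendix A. ∎

**Discussions.** For every $\ell$ there is a 3-regular graph of girth at least $\ell$ on $n=O(2^\ell)$ vertices (Erdős and Sachs, 1963). For these graphs Theorem 5.1 gives $\Omega(n^{1/8})$, while Corollary 3.2 gives $O(\log n)$ against symmetric alternatives. So no analysis that is valid for arbitrary unknown chains can yield our bounds.

## 6 Related Work

The model and the distance are due to Daskalakis et al. (2018). The closest upper bounds are theirs and those of Cherapanamjeri and Bartlett (2019) and Fried and Wolfer (2022). All three extract independent transitions from the trajectory and call a tester for independent samples. The first arXiv version of Daskalakis et al. also tests riffle shuffles, within a restricted family of shuffles that has a short description. Wolfer and Kontorovich (2020) and Chan et al. (2021) measure distance by the worst row, which requires visiting every state. Sethi et al. (2026) study asymptotically optimal sequential tests for ergodic chains.

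Several of our ingredients are classical. Collision statistics go back to Goldreich and Ron (2000), and our weighting is that of chi-square testers such as Acharya et al. (2015). Using a forward and a backward martingale for a reversible process recalls Lyons and Zheng (1988). Step 4 of the main proof uses the geometric symmetrization of Schwenk (1986). The random signs in Theorem 4.2 follow Paninski (2008), and Theorem 5.1 uses Doob's transform of the walk on a tree. Adelman and Enriquez (2004) studied the qualitative question of what one trajectory reveals about an i.i.d. random environment.

## 7 Conclusion

For reversible chains, the cost of identity testing is governed by the number of moves per state and by how often the walk returns. Exponentially large chains can therefore be tested in polynomially many steps, at a rate that is minimax optimal in the symmetric case. We have not determined the optimal dependence on the failure probability, or whether the factor $d$ in Theorem 4.2(b) can always be removed.

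## A Appendix for Proofs

### Proof of Lemma 2.2

Let $\mu_s$ be the law of $X_s$, and let $f_s=\mu_s/\pi$. Bayes' rule and reversibility give
$$\tilde Q_s(x,y)=Q(x,y)\,\frac{f_{s-1}(y)}{f_s(x)}.$$
The $s$-th term of the sum therefore equals
$$\mathbb E\log f_{s-1}(X_{s-1})-\mathbb E\log f_s(X_s)=\mathrm{KL}(\mu_{s-1}\|\pi)-\mathrm{KL}(\mu_s\|\pi).$$
The sum telescopes to at most $\mathrm{KL}(\mu_0\|\pi)=\log(1/\pi(x_0))$. ∎

### Proof of Lemma 2.4

Let $z=1-1/m$, let $\tau_j$ be the time of the $j$-th return, and let $\phi=\mathbb Ez^{\tau_1}$. The renewal property gives $G_m^Q(x)=1/(1-\phi)$ and
$$(1-z^{m/2})\Pr(\tau_{k-1}>m/2)\le\mathbb E[1-z^{\tau_{k-1}}]=1-\phi^{k-1}\le\frac{k-1}{G_m^Q(x)}.$$
The first claim follows from $1-z^{m/2}\ge1-e^{-1/2}>1/3$.

The term $t=0$ gives $G_m^Q\ge1$. For reversible $Q$, the operator $(I-zQ)^{-1}$ is positive definite on $L^2(\pi)$ and has eigenvalue $m$ on constants. Its quadratic form at $\mathbf 1_x/\sqrt{\pi(x)}$ equals $G_m^Q(x)$, which is therefore at least $m\pi(x)$. ∎

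### Proof of Theorem 3.1

Step 1 bounds $T$ below by a drift plus a martingale. Steps 2 and 3 compare both with a nonnegative signal $S$. Steps 4 and 5 show that $S$ is large when the chains are far apart, and Step 6 concludes.

Write $W_s=\sum_tw_{st}$ and $U_t=\sum_sw_{st}$. The weight $w_{st}$ depends only on $X_s,\dots,X_t$, and
$$W_s\le1,\qquad U_t\le1,\qquad\sum_{s,t}w_{st}^2\le m/k.\tag{2}$$

**Step 1: decomposing the statistic.**

At a state $x$, give each $y$ with $P(x,y)>0$ its own label, and give all other states the single label $\bot$. Let $p_x,q_x$ be the laws of the label under $P(x,\cdot)$ and $Q(x,\cdot)$. There are at most $\Delta+1$ labels, and $\sum_a(\sqrt{p_x(a)}-\sqrt{q_x(a)})^2=2h(x)$. We omit the subscript when the state is clear.

Put $r=\min\{q/p,3\}$, with $r=3$ where $p=0$. Define
$$\psi(x)=\sum_aq(r-1)=\sum_a(qr-2q+p)=\sum_{p>0,\ q\le3p}\frac{(q-p)^2}{p}+\sum_{q>3p}(q+p).$$
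Termwise comparison with the last expression gives
$$\psi\ge2h,\qquad\sum_aq(r-1)^2\le4\psi.\tag{3}$$

Let $a_s$ be the label of $X_{s-1}$ at $X_s$, and let $b_t$ be the label of $X_{t+1}$ at $X_t$. Reversibility implies $q(a_s)>0$ almost surely. Define
$$M=\sum_{s,t}w_{st}\,r(a_s)\Big(\frac{\mathbf 1\{a_s=b_t\}}{q(a_s)}-1\Big),\qquad D=\sum_sW_s\,(r(a_s)-1),$$
$$S=\sum_sW_s\psi(X_s)=\sum_tU_t\psi(X_t).$$
Since $r/q\le1/p$, we have $T\ge M+D$ whenever no forbidden transition occurs. If $Q=P$, then $T=M$ and $D=S=0$.

**Step 2: the drift.**

Suppose for the moment that $X_0\sim\pi$. Given $X_s,\dots,X_{m+1}$, the label $a_s$ has law $q$ and $W_s$ is fixed. By (3) and the inequality $e^u\le1+u+u^2$ for $u\le1$,
$$\mathbb E_\pi\big[e^{-W_s(r(a_s)-1)/8}\,\big|\,X_s,\dots,X_{m+1}\big]\le1-\frac{W_s\psi(X_s)}8+\frac{W_s^2\psi(X_s)}{16}\le e^{-W_s\psi(X_s)/16}.$$
Integrating out $X_0,X_1,\dots$ in this order gives $\mathbb E_\pi e^{S/16-D/8}\le1$.

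From now on $X_0=x_0$, so the same expectation is at most $1/\pi(x_0)\le e^\Lambda$. By Markov's inequality, with probability at least $1-e^{-4}>0.98$,
$$D\ge S/2-8(\Lambda+4)\ge S/2-40\Lambda.\tag{4}$$

**Step 3: the martingale.**

Let $\sigma=\sqrt{\Delta m/k}+\Lambda$. We show that, with probability at least $0.96$,
$$|M|\le S/4+6700\,\sigma.\tag{5}$$

Let $\tilde q_s$ be the law of $a_s$ given $X_s$. By the Markov property, it is also the law of $a_s$ given $X_s,\dots,X_{m+1}$. Put $\eta_s=\sum_a(\sqrt{\tilde q_s(a)}-\sqrt{q(a)})^2$. This is at most $\mathrm{KL}(\tilde q_s\|q)$, and merging states into labels cannot increase a KL divergence. Lemma 2.2 therefore gives
$$\mathbb E\sum_s\eta_s\le\Lambda.$$

Call $s$ *good* if $\tilde q_s(a_s)\le4q(a_s)$, and *bad* otherwise. This depends only on $X_{s-1}$ and $X_s$. Put
$$\bar q_s=\tilde q_s\mathbf 1\{\tilde q_s\le4q\},\qquad\|v\|_q^2=\sum_{a:\,q(a)>0}\frac{v(a)^2}{q(a)}.$$
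On labels with $\tilde q_s>4q$ we have $(\sqrt{\tilde q_s}-\sqrt q)^2\ge\tilde q_s/4\ge q$. On the other labels, $(\tilde q_s-q)^2\le9q(\sqrt{\tilde q_s}-\sqrt q)^2$. Hence
$$\Pr(s\text{ is bad}\mid X_s)\le4\eta_s,\qquad\|\bar q_s-q\|_q^2\le9\eta_s.\tag{6}$$

Split $M=M'+M''$ into the terms with good $s$ and those with bad $s$. Given $X_0,\dots,X_t$, the label $b_t$ has law $q$. So the $(s,t)$ term of $M$ has conditional mean zero and conditional absolute mean at most $6w_{st}$. By (2) and (6),
$$\mathbb E|M''|\le6\sum_s\Pr(s\text{ is bad})\le24\Lambda.$$

Grouped by $t$, the sum $M'$ is a martingale. Let $e_a$ be the indicator vector of the label $a$, and put $\nu_t=\sum_{s\text{ good}}w_{st}e_{a_s}$. The $t$-th increment is $(\nu_tr/q)(b_t)$ minus its conditional mean. We have
$$\nu_tr/q-U_t=(\nu_t-U_tq)\,r/q+U_t(r-1).$$
By (3) and $r\le3$, the increment has conditional variance at most $18\|\nu_t-U_tq\|_q^2+8U_t\psi(X_t)$. The total conditional variance $V$ therefore satisfies
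$$V\le18Y+8S,\qquad\text{where } Y=\sum_t\|\nu_t-U_tq\|_q^2.$$

We bound $Y$ by conditioning backward in time. With $\zeta_s=\mathbf 1\{s\text{ good}\}e_{a_s}-\bar q_s$,
$$\nu_t-U_tq=\sum_sw_{st}\zeta_s+\sum_sw_{st}(\bar q_s-q).$$
Given $X_s,\dots,X_{m+1}$, the vector $\zeta_s$ has mean zero, and its mean squared norm is at most $\sum_{q>0}\bar q_s/q\le4(\Delta+1)\le8\Delta$. For $s<s'\le t$, the quantities $w_{st}$, $w_{s't}$ and $\zeta_{s'}$ are functions of $X_s,\dots,X_t$. Thus the cross terms have mean zero, and (2) gives
$$\mathbb E\sum_t\Big\|\sum_sw_{st}\zeta_s\Big\|_q^2\le\frac{8\Delta m}k.$$
By convexity, (2) and (6),
$$\sum_t\Big\|\sum_sw_{st}(\bar q_s-q)\Big\|_q^2\le\sum_{s,t}w_{st}\|\bar q_s-q\|_q^2\le9\sum_s\eta_s.$$
Therefore $\mathbb EY\le16\Delta m/k+18\Lambda\le18\sigma^2$.

Apply Lemma 2.5 to $\pm M'$ with $\alpha=3200\sigma$ and $\beta=1/(32\sigma)$. Since $\sigma\ge1$, with probability at least $0.98$,
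$$|M'|\le3200\sigma+\frac{18Y}{32\sigma}+\frac S4.$$
By Markov's inequality, each of $Y\le1800\sigma^2$ and $|M''|\le2400\Lambda$ holds with probability at least $0.99$. Together these prove (5).

**Step 4: the trajectory accumulates Hellinger distance.**

Assume $\mathrm{Dist}(P,Q)\ge\varepsilon$. In this step, inner products and norms are those of $L^2(\pi)$. For a function $f\ge0$ and a pair $(x,y)$, put
$$u_1=f(x)\sqrt{\pi(x)P(x,y)},\qquad u_2=f(x)\sqrt{\pi(x)Q(x,y)},$$
$$u_3=f(y)\sqrt{\pi(y)Q(y,x)},\qquad u_4=f(y)\sqrt{\pi(y)P(y,x)}.$$
For any positive vector $z$,
$$\sum_{x,y}\sqrt{u_1u_2u_3u_4}\le\frac12\sum_{x,y}\Big(u_1u_2\frac{z(y)}{z(x)}+u_3u_4\frac{z(x)}{z(y)}\Big)=\sum_x\pi(x)f(x)^2\frac{(Az)(x)}{z(x)}.$$
By (1), the left side is at most $(1-\varepsilon)\|f\|^2$.

For a lower bound, let $\delta=\max_iu_i-\min_iu_i$. Then
$$\sqrt{u_1u_2u_3u_4}=\frac14\sum_iu_i^2-\frac{(u_1-u_2)^2+(u_3-u_4)^2}4-\frac{(\sqrt{u_1u_2}-\sqrt{u_3u_4})^2}2\ge\frac14\sum_iu_i^2-\delta^2,$$
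and $\delta^2\le3\sum_{i=1}^3(u_i-u_{i+1})^2$. Now sum over $(x,y)$:

- Each $u_i^2$ sums to $\|f\|^2$.
- Each of $(u_1-u_2)^2$ and $(u_3-u_4)^2$ sums to $2\langle f,hf\rangle$.
- By reversibility, $(u_2-u_3)^2$ sums to $2\langle f,(I-Q)f\rangle$.

Comparing the two bounds gives
$$\varepsilon\|f\|^2\le12\langle f,hf\rangle+6\langle f,(I-Q)f\rangle.$$
It follows that $\langle f,Qf\rangle\le\langle f,(1+2h-\varepsilon/6)f\rangle\le e^{-\varepsilon/6}\langle f,e^{2h}f\rangle$.

The operator $B=e^{-h}Qe^{-h}$ is self-adjoint and has nonnegative entries, so its norm is attained on nonnegative functions. Hence $\|B\|\le e^{-\varepsilon/6}$, and
$$\mathbb E_\pi\exp\Big(-2\sum_{s=1}^{m/2}h(X_s)\Big)=\langle e^{-h},B^{m/2-1}e^{-h}\rangle\le e^{1-\varepsilon m/12}.$$
Put $u=\varepsilon m/48$. For the chain started at $x_0$, and $C$ large enough,
$$\Pr\Big(\sum_{s=1}^{m/2}h(X_s)<u\Big)\le e^{\Lambda+1-\varepsilon m/24}\le0.01.\tag{7}$$

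**Step 5: the signal is large.**

For $1\le s\le m/2$, define recursively $v_s=\min\{h(X_s),\,u-\sum_{i<s}v_i\}$. Then $v_s$ depends only on $X_0,\dots,X_s$. Also $\sum_sv_s\le u$, with equality outside the event in (7).

Let $F_s$ be the event that $X_s,\dots,X_{s+m/2}$ contains no forbidden transition and makes fewer than $k-1$ returns to $X_s$. Every such path is at least as likely under $Q^\circ$ as under $Q$. By Lemma 2.4,
$$\Pr(F_s\mid X_0,\dots,X_s)\le\frac{3(k-1)}g\le\frac1{200}.$$
By Markov's inequality, $\sum_sv_s\mathbf 1_{F_s}\le u/2$ with probability at least $0.99$.

If there is no forbidden transition and $F_s$ fails, then $W_s=1$. So with probability at least $0.98$, either a forbidden transition occurs or, by (3),
$$S\ge2\sum_sv_s(1-\mathbf 1_{F_s})\ge\frac{\varepsilon m}{48}.\tag{8}$$

**Step 6: conclusion.**

The hypotheses give $\sigma\le\varepsilon m(\sqrt{600/C}+1/C)$. For large $C$, this implies $7000\sigma<\varepsilon m/400$.

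If $Q=P$, then (5) gives $T<\varepsilon m/400$ with probability at least $0.96$.

In case 2, with probability at least $0.92$, either a forbidden transition occurs or (4), (5) and (8) all hold. In the latter event,
$$T\ge\frac S4-7000\sigma\ge\frac{\varepsilon m}{192}-\frac{\varepsilon m}{400}>\frac{\varepsilon m}{400}.$$
Either way the test rejects. ∎

### Proof of Theorem 4.2

**Part (a).** Let $\alpha=\sqrt{20\varepsilon}$, so that $\alpha^2\le1/5$. Draw independent uniform signs $\omega_e$ on the edges. At each step, the chain $Q^\omega$ proposes a uniform incident edge $e$ and tosses a $\pm1$ coin of mean $\alpha\omega_e$. It crosses $e$ on $+1$ and holds on $-1$. Using fair coins instead gives $P$.

The matrix $Q^\omega$ is symmetric, and every row satisfies
$$h(x)\ge\tfrac14\min_\pm\big(\sqrt{1\pm\alpha}-1\big)^2\ge\alpha^2/20=\varepsilon.$$
So $\mathrm{Dist}(P,Q^\omega)\ge\varepsilon$.

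Reveal all proposals and coins, which can only help the tester. Let $\mathcal P$ be their law under $P$, and let $\mathcal Q$ be their law under $Q^\omega$, averaged over $\omega$. A tester forces $\mathrm{TV}(\mathcal P,\mathcal Q)\ge1/3$. By Pinsker's inequality, $\mathrm{KL}(\mathcal P\|\mathcal Q)\ge2/9$.

Under $\mathcal Q$, the signs remain independent given the past. If the earlier coins on the proposed edge sum to $Z$, the next coin has conditional mean $\beta=\alpha\tanh(Z\operatorname{artanh}\alpha)$. Its contribution to the KL divergence is $-\frac12\log(1-\beta^2)\le\beta^2\le2\alpha^4Z^2$.

Let $N_e$ be the number of proposals of $e$, and let $Z_{e,i}$ be the sum of its first $i$ coins. The chain rule gives
$$\mathrm{KL}(\mathcal P\|\mathcal Q)\le2\alpha^4\sum_e\mathbb E\sum_{i<N_e}Z_{e,i}^2.\tag{9}$$
Here and below, expectations are under $\mathcal P$.

Fix $e$. Let $N=(N_e-1)_+$, let $Z_i$ be the sum of coins $2,\dots,i+1$ on $e$, and put $J=\mathbb E\sum_{0\le i<N}Z_i^2$. Each coin is fair given everything before it, including the proposal. Summing the conditional increments of $Z_i^4$ and of $iZ_i^2$ gives
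$$\mathbb EZ_N^4=6J+\mathbb EN,\qquad\mathbb E[NZ_N^2]=J+\mathbb E\frac{N(N+1)}2\ge J.$$
By Cauchy–Schwarz, $J^2\le\mathbb EN^2\,(6J+\mathbb EN^2)$, and so $J\le7\,\mathbb EN^2$. Since $Z_{e,i+1}^2\le2+2Z_i^2$,
$$\mathbb E\sum_{i<N_e}Z_{e,i}^2\le2\,\mathbb EN+2J\le16\,\mathbb EN^2\le16\,\mathbb E[N_e(N_e-1)].$$

The sum $\sum_eN_e(N_e-1)$ is twice the number of pairs of steps that propose the same edge. Let $\bar G=\max_xG^P_m(x)$. After any step, the expected number of remaining steps taken from a given vertex is at most $\max_x\sum_{i<m}P^i(x,x)\le3\bar G$. An edge has two endpoints, and each proposes it with probability $1/d$. Hence
$$\mathbb E\sum_eN_e(N_e-1)\le12\,m\bar G/d.$$
Substituting in (9) gives $2/9\le C\varepsilon^2m\bar G/d$, which proves (a).

**Part (b).** Since $G_m$ is nondecreasing in $m$, part (a) gives $m_\varepsilon\le\lceil1/c\rceil\,m^*(P,\varepsilon)$.

For the upper bound, let $Q$ be symmetric. Form $Q^\circ$ by moving the probability of all forbidden transitions to the diagonal. Then $Q^\circ$ is symmetric, and $Q^\circ\ge Q$ on the support of $P$. Off the diagonal, $Q^\circ\le2dP$.

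Comparing Dirichlet forms gives $I-Q^\circ\preceq2d(I-P)$. With $z=1-1/m$, it follows that $I-zQ^\circ\preceq2d(I-zP)$. Inverting gives $G^{Q^\circ}_m(x)\ge G_m/(2d)$ for every $x$.

Apply Theorem 3.1 with $g=\max\{1,G_m/(2d)\}$, $\Delta=d+1$ and $\Lambda=1+\log n$. Its hypotheses hold once $m$ is a large enough constant multiple of $d\,m_\varepsilon+\log n/\varepsilon$.

**Part (c).** By transitivity, $G_m$ is the average of $1/(1-z\lambda)$ over the eigenvalues $\lambda\in[0,1]$ of $P$. The average of $(2\lambda-1)^2$ is $1/d$, so at most a $4/d$ fraction of the eigenvalues exceed $3/4$.

The eigenvalue $1$ gives the value $m$. Every other eigenvalue gives at most $d$, and those not exceeding $3/4$ give at most $4$. With Lemma 2.4,
$$\max\{1,m/n\}\le G_m\le m/n+8.$$
This determines the order of $m_\varepsilon$. The upper bound is Corollary 3.2(b) with $\pi_*=1/n$. ∎

### Proof of Theorem 4.1

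The upper bound is Corollary 3.2(b) with $\pi_*=1/n$.

For the lower bounds, it suffices to build examples on at most $n-2$ states and start the walk there. Make the remaining states absorbing under $P$, and let every alternative jump uniformly among them. This block of $A$ has spectral radius at most $1/\sqrt2<1-\varepsilon$.

**Step 1: the minimum term.**

For every even $N\ge4$ there is a 3-regular graph on $N$ vertices whose spectral gap is bounded below by an absolute constant. For large $N$ this follows from the expansion of random regular graphs (Bollobás, 1988) and Cheeger's inequality. For bounded $N$, any connected 3-regular graph will do.

Let $j=\lceil\Delta/8\rceil$, and let $N$ be the largest even number with $jN\le n-2$. The assumptions imply $N\ge4$, $jN\ge n/2$ and $3j+1\le\Delta$. Replace each vertex of the 3-regular graph by $j$ copies, and each edge by a complete bipartite graph. The result is $3j$-regular, and its normalized adjacency spectrum gains only zeros.

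Its lazy walk $P$ is therefore $\Delta$-sparse and has a constant spectral gap, so $G_m^P(x)\le2m/n+C$. The proof of Theorem 4.2(a) now gives $m(1+m/n)\ge c\Delta/\varepsilon^2$. Hence $m\ge c\min\{\Delta/\varepsilon^2,\sqrt{n\Delta}/\varepsilon\}$, after decreasing $c$.

**Step 2: the logarithmic term.**

Take the largest complete binary tree with at most $n-2$ vertices. Its depth $R$ is at least $c\log n$. Let $P$ cross each incident edge with probability $p=6\varepsilon$ and otherwise hold. This chain is symmetric and 4-sparse. Form a symmetric chain $Q$ by moving probability $1/2$ at each leaf from holding to jumping to the sibling leaf.

Let $z(x)=2^{-\mathrm{depth}(x)/2}$. At every non-leaf,
$$(Az)(x)/z(x)\le1-(3-2\sqrt2)p\le1-\varepsilon.$$
At a leaf, this ratio is at most $1/\sqrt2+\sqrt2p\le1-\varepsilon$. By (1), $\mathrm{Dist}(P,Q)\ge\varepsilon$.

Started at the root, the two chains can be coupled until they reach a leaf, which takes at least $R$ moves. The expected number of moves of $P$ in $m$ steps is at most $3pm$. So the two trajectory laws are within total variation distance $3pm/R$, and every tester needs $m\ge R/(54\varepsilon)$.

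The larger of the two lower bounds is at least half their sum. ∎

### Proof of Theorem 5.1

**Step 1: an exact mixture on the tree.**

Let $\varphi$ be a covering map from the infinite 3-regular tree onto the graph, sending the root $o$ to $x_0$. Draw a uniform non-backtracking ray $\xi_0=o,\xi_1,\dots$ in the tree. The *$\xi$-walk* steps toward the end of this ray with probability $2/3$, and to each other neighbor with probability $1/6$.

Consider any path from $o$ to a vertex $v$ at distance $|v|$. Let $j$ be the length of the common initial segment of $\xi$ and the geodesic to $v$. The likelihood ratio of this path under the $\xi$-walk, relative to simple random walk, is $2^{2j-|v|}$.

For $1\le i\le|v|$ we have $\Pr(j\ge i)=\frac23 2^{-i}$. Hence
$$\mathbb E\,4^j=1+\sum_{i=1}^{|v|}(4^i-4^{i-1})\cdot\tfrac232^{-i}=2^{|v|}.$$
The likelihood ratio thus has mean one. Averaged over $\xi$, the $\xi$-walk is exactly simple random walk, and its image under $\varphi$ is a trajectory of $P$.

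**Step 2: transferring the mixture to the graph.**

Let $L=\lfloor(\ell-1)/2\rfloor$ and suppose that $12000\,m^4\le2^L$. Put $R=\lceil\log_2(10m)\rceil$. Then $4^R\le400m^2$, and so $2R\le L$. The *tube* is the set of tree vertices within distance $R$ of $\{\xi_0,\dots,\xi_m\}$.

The distance of the $\xi$-walk from the ray is dominated by the walk on $\{0,1,\dots\}$ that moves up with probability $1/3$ and otherwise moves down, or holds if it is at $0$. The stationary law of that walk gives mass $2^{-R}$ to $[R,\infty)$. So the $\xi$-walk leaves the tube within $m$ steps with probability at most $m2^{-R}\le1/10$.

Suppose that $\varphi$ identifies two vertices of the tube. Their distance in the tree is at least $\ell$. So there are $s<t\le m$ with $t-s\ge\ell-2R>L$ such that $\varphi(\xi_t)$ lies within distance $2R$ of $\varphi(\xi_s)$.

Given $\xi_0,\dots,\xi_{t-L}$, the vertex $\varphi(\xi_t)$ is uniform on $2^L$ distinct vertices, because $2L<\ell$. A ball of radius $2R$ has at most $3\cdot4^R$ vertices. By a union bound over $(s,t)$, the map $\varphi$ fails to be injective on the tube with probability at most
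$$3m^24^R2^{-L}\le1200\,m^42^{-L}\le1/10.$$

When $\varphi$ is injective on the tube, define the rows of $Q^\xi$ on its image by copying those of the $\xi$-walk. Give every row not so defined the probabilities $(2/3,1/6,1/6)$ on the three neighbors, in any order. Every row of $A$ then sums to $2\sqrt2/3$, so $\mathrm{Dist}(P,Q^\xi)>1/20$ for every $\xi$.

Outside the two exceptional events, the trajectory of $Q^\xi$ can be coupled to equal the image of the $\xi$-walk for $m$ steps. By Step 1, its law averaged over $\xi$ is within total variation distance $1/5<1/3$ of the law under $P$. So no tester of length $m$ exists. Every tester therefore satisfies $12000\,m^4>2^L$, which gives $m\ge c\,2^{\ell/8}$. ∎
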